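\documentclass[11pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\ce}{\mathrm{ce}}
\allowdisplaybreaks

\title{Max-stable Principal Component Analysis\\ has a dimension-free minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

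\begin{document}
\maketitle

\begin{abstract}
The semi-group PCA of Schlather and Reinbott approximates the spectral measure of a $d$-variate max-stable distribution by the max-linear span of $p$ vectors. We determine how much data this requires, without any assumption on the spectral measure. Given $n$ draws from that measure, the minimax excess reconstruction error is $\min\{1,p/\sqrt n\}$ for every $d\ge 2p$, up to factors $p^{o(1)}$ and $\log^2 n$. Thus the dimension plays no role, but the necessary sample size is quadratic in $p$, whereas a linear one suffices for classic PCA. The same critical sample size $p^{2+o(1)}$ holds if only the max-stable vectors themselves are observed. For fixed $p$ and accuracy, a globally near-optimal solution can be computed in time linear in $d$. By contrast, the linearly inferable variant, that is, the max-linear autoencoder, needs a sample size of at least the order of $d$, already for $p=4$.
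\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) goes back to \cite{pearson} and is mostly applied to data with very many features. One justification is that its statistical cost does not depend on their number. For observations in the unit ball of a Hilbert space, the best $p$-dimensional subspace for a sample of size $n$ is optimal for the population up to an error of order $\sqrt{p/n}$ \citep{STWCK,BBZ}. Linear PCA has been adapted to extremes by \cite{CT} and \cite{DS}, and the latter obtain risk bounds of this kind for the angles of large observations.

Max-stable distributions are linear with respect to the maximum, not the sum. \cite{SR} therefore formulate PCA over a semiring. In the max-stable case, their exhaustive, unrestricted PCA seeks $p$ vectors whose max-linear span is closest to the spectral measure in the mean $\ell_1$ distance. Their linearly inferable PCA also demands that the reconstruction be a max-linear function of the data. The variants coincide for Gaussian distributions. The specification of the inferable PCA and the computation of a solution are among the questions left open there. \cite{RJ} develop the linearly inferable variant, characterize perfect reconstruction, and prove consistency in fixed dimension. We know of no rate of convergence for either variant. In particular, it has not been known whether a max-stable PCA can be estimated at all when there are more variables than observations.

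We show that the unrestricted PCA can, and we identify its cost. Given $n$ draws from an arbitrary spectral measure in dimension $d\ge2p$, the minimax excess error lies, for all large $p$ and all $n$, between
\[
p^{-C/\log\log p}\,\min\Big\{1,\frac p{\sqrt n}\Big\}
\qquad\text{and}\qquad
C\log^2(2n)\,\min\Big\{1,\frac p{\sqrt n}\Big\}.
\]
The upper bound holds for all $p$ and $d$ and is attained by the empirical PCA. The lower bound holds for all estimators, so the rate $\sqrt{p/n}$ of classic PCA cannot be reached over the max-times semiring. We also give an algorithm whose running time is linear in $d$, and an estimator for max-stable observations whose bias is dimension-free as well. For the linearly inferable PCA, no dimension-free rate exists.

The closest results come from learning theory and property testing. \cite{MP} prove dimension-free bounds for linear coding schemes in Hilbert spaces. \cite{GJBKS} treat many matrix factorizations by counting parameters, which gives bounds that grow with $d$. \cite{PRS} test whether a matrix has Boolean rank at most $p$ by inspecting roughly $p^2$ rows and columns. Their result concerns exact factorizations of zero-one matrices and has no matching lower bound. For max-times factorizations, heuristics are available \citep{KM}, and the exact problem is NP-hard for every sufficiently large fixed rank \citep{shitov}.

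Our proofs use several ideas from elsewhere. The scaling in Section~\ref{sec:balanced} is the factorization of \cite{loz}. It plays the role that Lewis weights have in linear $\ell_1$ problems \citep{CP,PPP}; for the related sparsification of sums of norms see \cite{JLLS}. Guessing a solution on a small sample is the method of \cite{GGR} and \cite{AKK}. The lower bound perturbs a distribution with many tied optima, as \cite{BLL} do for vector quantization. To obtain enough optima, we make the nearest point problem look up entries of a table of size about $p^2$. This construction is inspired by the square-root protocol of \cite{AW} and by sum-checking with tensor codes \citep{meir}.

The minimax theorem is stated in Section~\ref{sec:main}. Its upper bound rests on a sampling principle for max-linear spans, which is developed in Section~\ref{sec:foundations}. Section~\ref{sec:raw} treats max-stable observations. The construction for the lower bound is given in the appendix.

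\section{Foundations}\label{sec:foundations}

The empirical error of classic PCA depends on the data only through one matrix of second moments. No such summary is available here, and we use random coordinates instead. After recalling the max-stable PCA (Subsection~\ref{sec:def}), we scale the principal vectors suitably (Subsection~\ref{sec:balanced}). About $p$ coordinates then determine how much of a vector their span explains (Subsection~\ref{sec:sampling}). This leads to a description of the span by about $p^2$ numbers (Subsection~\ref{sec:sketch}).

\subsection{Max-stable PCA}\label{sec:def}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\|x\|_T=\sum_{i\in T}|x_i|$ and $[n]=\{1,\ldots,n\}$. We write $\1_T$ for the indicator vector of $T$ and $\1_i$ for the $i$th unit vector. Maxima $\vee$, minima $\wedge$ and inequalities are taken componentwise. All vectors and matrices are non-negative, and \emph{all matrix products are max-times products}, so that $(Bg)_i=\bigvee_k b_{ik}g_k$. The span of $B\in[0,\infty)^{d\times p}$ is $\{Bg:g\in[0,\infty)^p\}$, and $g$ is called a code. The letter $C$ and the $O$-notation stand for absolute constants.

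A max-stable vector $X$ with $1$-Fr\'echet margins has the distribution function
\[
\P(X\le x)=\exp\Big(-\int_\Xi\bigvee_{i=1}^d\frac{u_i}{x_i}\,S(du)\Big),\qquad \Xi=\{u\in[0,\infty)^d:\|u\|=1\},
\]
see \cite{resnick}. Its scale coefficients are $\lambda_i=\int u_i\,S(du)$, and its variation in the sense of \cite{SR} is $\sum_i\lambda_i=S(\Xi)$. We normalize the variation to $1$. The spectral measure $S$ is then an arbitrary probability measure on $\Xi$.

\begin{definition}
For $B\in[0,\infty)^{d\times p}$ let
\[
f_B(u)=\min_g\|u-Bg\|,\qquad R_S(B)=\int_\Xi f_B\,dS,\qquad \Ex_S(B)=R_S(B)-\min_{B'}R_S(B').
\]
A minimizer of $R_S$ is an \emph{exhaustive, unrestricted PCA} \citep[Section~4]{SR}. We call $\Ex_S(B)$ the \emph{excess error} of $B$.
\end{definition}

The minima exist by compactness, since the columns may be taken from $\Xi$ and the entries of the code from $[0,2\|u\|]$. The number $R_S(B)\in[0,1]$ is the share of the variation that $B$ leaves unexplained. It also equals $\lim_{t\to\infty}t\,\P(f_B(X)>t)$. It will be convenient to work with the explained part
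\begin{equation}\label{eq:gain}
e_B(u):=\|u\|-f_B(u)=\max_g\psi(u,Bg),\qquad \psi(u,y):=2\|u\wedge y\|-\|y\|.
\end{equation}
The function $e_B$ is continuous, non-decreasing and positively homogeneous, and $0\le e_B(u)\le\|u\|$. We ignore the trivial case $B=0$.

\subsection{Balanced matrices}\label{sec:balanced}

\begin{definition}
A matrix $B\in[0,\infty)^{d\times p}$ is \emph{balanced} if the numbers $\pi_i=\bigvee_kb_{ik}$ form a probability vector $\pi$ and $\|g\|\le p\,\|Bg\|$ for all codes $g$.
\end{definition}

The following lemma is a case of the factorization of \cite{loz}. We include the short proof.

\begin{lemma}\label{lem:balanced}
Every matrix has the same span as a balanced matrix of the same size.
\end{lemma}

\begin{proof}
Replace zero columns by copies of a non-zero one. Then $g\mapsto\|Bg\|$ is subadditive and homogeneous, and $\{g:\|Bg\|\le1\}$ is compact. Maximize $\prod_kg_k$ on this set, and rescale the columns so that $\1=(1,\ldots,1)^\top$ is a maximizer. Then $\|\pi\|=\|B\1\|=1$, and for $t\ge0$
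\[
\prod_k(1+tg_k)\le\|B(\1+tg)\|^p\le(1+t\|Bg\|)^p .
\]
Compare the derivatives at $t=0$.
\end{proof}

For balanced $B$ we have $\|Bg-Bg'\|\le\max_k|g_k-g'_k|$. If $\|u\|\le1$, an optimal code for $u$ satisfies $\|Bg\|\le2$ and hence $\|g\|\le2p$.

\subsection{Sampling coordinates}\label{sec:sampling}

For the rest of the section fix $n\in\N$ and $0<\eps\le1/6$, and put
\[
\Lambda=\log(np/\eps),\qquad m=\lceil40\,p\Lambda/\eps^2\rceil,\qquad G=\{g\in(\eps\N_0)^p:\|g\|\le2p\}.
\]
Rounding down an optimal code shows that, for balanced $B$ and $\|u\|\le1$,
\begin{equation}\label{eq:grid}
\max_{g\in G}\psi(u,Bg)\ge(e_B(u)-\eps)_+ .
\end{equation}

\begin{lemma}\label{lem:sampling}
Let $B$ be balanced, let $v\in[0,\infty]^d$, and let $I_1,\ldots,I_m$ be independent with distribution $\pi$. With probability at least $1-1/(8n)$,
\[
\Big|\frac1m\sum_{l=1}^m\frac{(v\wedge Bg)_{I_l}}{\pi_{I_l}}-\|v\wedge Bg\|\Big|\le\eps\,(1+\|Bg\|)\qquad\text{for all }g\in G.
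\]
\end{lemma}

\begin{proof}
The function $\phi_g(i)=(v\wedge Bg)_i/\pi_i$ has mean $\|v\wedge Bg\|$ under $\pi$. We cut it into slices. Let $a_0=0$, $a_s=2^{s-1}$ for $s\ge1$, and $c_s=a_{s+1}-a_s$. Then
\[
\phi_g=\sum_{s\ge0}\phi_g^s,\qquad \phi^s_g=(\phi_g\wedge a_{s+1}-a_s)_+\in[0,c_s].
\]
Since $b_{ik}\le\pi_i$, the slice $\phi_g^s$ does not change if the entries $g_k\le a_s$ are set to zero. Let $N_s(g)$ be the number of entries exceeding $a_s$. Then
\begin{equation}\label{eq:slices}
\sum_sc_sN_s(g)\le\sum_k(1+2g_k)\le5p .
\end{equation}
A slice with $N_s(g)=0$ vanishes, so at most $3p\le e^\Lambda$ values of $s$ matter. For given $s$ and $N\ge1$ there are at most $(2p^2/\eps)^N\le e^{2N\Lambda}$ different slices with $N_s(g)=N$.

Consider a function with values in $[0,c]$ and mean $\mu$. By Bernstein's inequality, its empirical mean differs from $\mu$ by at most $\eps\mu+cx/(\eps m)$, except with probability $2e^{-x}$. Apply this to each slice with $x=8N\Lambda$. The total probability of an exception is at most $2e^\Lambda\sum_{N\ge1}e^{-6N\Lambda}\le1/(8n)$. Outside this event, summation over $s$ and \eqref{eq:slices} bound the deviation by $\eps\|v\wedge Bg\|+40p\Lambda/(\eps m)$.
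\end{proof}

\subsection{Sketches}\label{sec:sketch}

Fix $u_1,\ldots,u_n$ with $\|u_j\|\le1$. Choose a strictly positive probability vector $\mu$ with $u_j\le2n\mu$ for all $j$, for instance $\mu$ proportional to $d^{-1}\1+n^{-1}\sum_ju_j$. Counting the possible samples in Lemma~\ref{lem:sampling} would bring in the dimension. We weight them by $\mu$ instead.

\begin{definition}
A \emph{sketch} $\omega=(i_l,\rho_l,\beta_l)_{l\le m}$ consists of indices $i_l\in[d]$, multiples $\rho_l\in[0,4m]$ of $\eps/(2n)$, and row vectors $\beta_l\in[0,1]^p$ whose entries are multiples of $\eps/(2p)$. Put
\[
\psi_\omega(j,g)=\frac1m\sum_{l=1}^m\Big(2\min\Big\{\rho_l\frac{u_{j,i_l}}{\mu_{i_l}},\ \beta_lg\Big\}-\beta_lg\Big).
\]
Let $e_{\omega j}$ be the maximum of $\psi_\omega(j,\cdot)$ over $G$, and let $g_{\omega j}$ be a maximizer. The sketch is \emph{faithful} to $B$ if
\[
|e_{\omega j}-e_B(u_j)|\le13\eps\quad\text{and}\quad\|u_j-Bg_{\omega j}\|\le f_B(u_j)+50\eps\qquad\text{for all }j\in[n].
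\]
\end{definition}

Let $Q$ be the distribution on sketches under which all components are independent, the $i_l$ have distribution $\mu$, and the $\rho_l$ and $\beta_l$ are uniform on their grids. It does not depend on any matrix $B$.

\begin{proposition}\label{prop:sketch}
For every balanced $B$, the sketches faithful to $B$ have $Q$-probability at least $\exp(-Cp^2\Lambda^2/\eps^2)$.
\end{proposition}

\begin{proof}
Draw $I_1,\ldots,I_m$ from $\pi$. Obtain $\rho_l$ and $\beta_l$ by rounding down $\mu_{I_l}/\pi_{I_l}$ and $(b_{I_lk}/\pi_{I_l})_{k\le p}$ to the prescribed multiples. Put $i_l=I_l$ if $\rho_l>0$. If $\rho_l=0$, the index does not affect $\psi_\omega$, and we draw $i_l$ afresh from $\mu$.

By Markov's inequality, all $\rho_l$ are at most $4m$ with probability at least $3/4$. With probability at least $3/4$, the conclusion of Lemma~\ref{lem:sampling} holds for $v=u_1,\ldots,u_n$ and for $v\equiv\infty$. Suppose that both events occur. Rounding changes each argument of the minimum by at most $\eps$, and hence each summand by at most $3\eps$. Writing $\psi=\psi(u_j,Bg)$ and using $\|Bg\|\le2-\psi$, we get
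\[
|\psi_\omega(j,g)-\psi|\le6\eps+3\eps\|Bg\|\le12\eps-3\eps\psi\qquad(j\in[n],\ g\in G).
\]
Together with \eqref{eq:grid}, this gives
\[
e_B(u_j)-13\eps\le e_{\omega j}\le(1-3\eps)\,\psi(u_j,Bg_{\omega j})+12\eps\le e_B(u_j)+12\eps .
\]
In particular $\psi(u_j,Bg_{\omega j})\ge e_B(u_j)-50\eps$. So the construction yields a faithful sketch with probability at least $1/2$.

If $\rho_l>0$, then $\pi_{I_l}\le2n\mu_{I_l}/\eps$. Hence $\P(i_l=i)\le(1+2n/\eps)\mu_i$ for all $i$. Let $K\le(1+8mn/\eps)(1+2p/\eps)^p$ be the number of possible pairs $(\rho_l,\beta_l)$. The construction yields any given sketch $\omega$ with probability at most $((1+2n/\eps)K)^m\,Q(\omega)$. The assertion follows, because $m\log((1+2n/\eps)K)\le Cmp\Lambda$.
\end{proof}

\section{Estimating the max-stable PCA}\label{sec:main}

In this section we observe independent draws $U_1,\ldots,U_n$ from $S$. This is the limit model for the angles of observations above a high threshold. We first determine the minimax rate, then turn to computation, and finally compare with the linearly inferable PCA.

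\subsection{The minimax rate}

Let $R_n(B)=n^{-1}\sum_jf_B(U_j)$. A minimizer of $R_n$ is called an \emph{empirical PCA}.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $p_0$ with the following properties.
\begin{enumerate}
\item For all $n$, $p$, $d$ and $S$,
\[
\E\sup_B|R_n(B)-R_S(B)|\le C\,\frac{p\log^2(2n)}{\sqrt n}.
\]
The expected excess error of an empirical PCA is at most twice this bound.
\item For all $n$, all $p\ge p_0$, all $d\ge2p$ and every estimator $\hat B$ with values in $[0,\infty)^{d\times p}$, there is a finitely supported $S$ with
\[
\E\,\Ex_S(\hat B)\ge p^{-C/\log\log p}\,\min\Big\{1,\frac p{\sqrt n}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The second assertion is proved in Appendix~\ref{sec:lower}. For the first, by symmetrization it suffices to show that
\begin{equation}\label{eq:rademacher}
\E\sup_B\Big|\sum_{j=1}^n\sigma_je_B(u_j)\Big|\le Cp\sqrt n\,\log^2(2n)
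\end{equation}
for fixed $u_j$ with $\|u_j\|\le1$ and independent random signs $\sigma_j$. We may assume $p\le n$, and by Lemma~\ref{lem:balanced} we may restrict to balanced matrices.

Let $1/n\le\delta\le1$ and $\eps=\delta/26$, so that $\Lambda\le C\log(2n)$. If $\max_j|e_B(u_j)-e_{B'}(u_j)|>\delta$, no sketch is faithful to both $B$ and $B'$. Since $Q$ is a probability measure, Proposition~\ref{prop:sketch} shows that a family of matrices that are pairwise separated in this sense has at most $\exp(Cp^2\log^2(2n)/\delta^2)$ members. Dudley's entropy bound, truncated at $1/n$ \citep[Chapter~5]{wainwright}, now bounds the left-hand side of \eqref{eq:rademacher} by
\[
C+C\sqrt n\int_{1/n}^1\frac{p\log(2n)}{\delta}\,d\delta .\qedhere
\]
\end{proof}

\begin{remark}
The first assertion also shows that $\min_BR_n(B)$ estimates the optimal error at the same rate. Each point of the scree plot is therefore reliable as long as $p$ is somewhat smaller than $\sqrt n$, whatever the dimension.
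\end{remark}

\subsection{Computation}

The function $R_n$ is not convex and has $dp$ arguments. Once the codes are known, however, the rows of $B$ can be fitted separately, and a faithful sketch supplies the codes. Below we count arithmetic operations, comparisons and calls to a uniform random number generator.

\begin{theorem}\label{thm:algorithm}
Let $0<\eps\le1/6$. There is a randomized algorithm that uses at most $Cp^2\eps^{-2}\log^4(p/\eps)$ draws from $S$ and at most
\[
d\,\exp\big(Cp^2\eps^{-2}\log^2(p/\eps)\big)
\]
operations, and returns $B\in[0,\infty)^{d\times p}$ such that $\Ex_S(B)\le\eps$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
It suffices to achieve the excess error $C\eps$. Take $n=\lceil p^2\eps^{-2}\log^4(p/\eps)\rceil$ draws $u_1,\ldots,u_n$. By Theorem~\ref{thm:main}, $\sup_B|R_n(B)-R_S(B)|\le C\eps$ with probability at least $0.95$. Let $B^*$ be a balanced minimizer of $R_S$. Draw $\lceil3\exp(Cp^2\Lambda^2/\eps^2)\rceil$ sketches from $Q$. By Proposition~\ref{prop:sketch}, one of them is faithful to $B^*$ with probability at least $0.95$.

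For each sketch, compute the codes $g_j=g_{\omega j}$ by running through $G$. Then treat each row $i$ as follows. Put $s_i=\sum_ju_{ji}$ and $t_k=\sum_jg_{jk}$; entries with $t_k=0$ are irrelevant. A row vector $b$ that minimizes $\sum_j|u_{ji}-bg_j|$ is at least as good as $b=0$, so $b_kt_k\le2s_i$ for all $k$. Rounding each $b_kt_k$ down to a multiple of $\eps s_i/p$ costs at most $\eps s_i$ in total. We take the best of these at most $(1+2p/\eps)^p$ candidate rows. The resulting matrix minimizes $\sum_j\|u_j-Bg_j\|$ up to $\eps n$.

Return the matrix for which this sum is smallest among all sketches. If one sketch is faithful to $B^*$, then $R_n(B)\le R_n(B^*)+51\eps$. The work per sketch is at most $d\,(p/\eps)^{Cp}$, and $\Lambda\le C\log(p/\eps)$.
\end{proof}

\subsection{The linearly inferable PCA}

In the form studied by \cite{RJ}, the linearly inferable PCA minimizes
\[
R_S(B,W)=\int_\Xi\|u-BWu\|\,S(du),\qquad B\in[0,\infty)^{d\times p},\ W\in[0,\infty)^{p\times d}.
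\]
So the optimal code is replaced by $Wu$. This restriction brings the dimension back.

\begin{proposition}\label{prop:inferable}
Let $p\ge4$ and $D=d-\binom p2\ge1$. Every estimator $(\hat B,\hat W)$ based on $n$ draws satisfies
\[
\sup_S\Big(\E R_S(\hat B,\hat W)-\inf_{B,W}R_S(B,W)\Big)\ge\frac16\Big(1-\frac nD\Big).
\]
\end{proposition}

\begin{proof}
Index the coordinates by the two-element subsets of $[p]$, called pairs, and by $j\in[D]$. Let $0<\eta<1$ and $c=(1-\eta)/(p-1)$. Let $v_k$ equal $c$ at the pairs containing $k$ and $0$ elsewhere. For $\theta\in[p]^D$, let $S_\theta$ be uniform on the points $v_{\theta_j}+\eta\1_j$, $j\in[D]$. The matrix $B=(v_1,\ldots,v_p)$ has error $\eta$ if $W_{\theta_j,j}=1/\eta$ for all $j$ and all other entries of $W$ vanish.

Now fix any $B$, $W$ and $j$, and let $k$ vary in $u=v_k+\eta\1_j$. As a function of $k$, each entry of $Wu$ is the maximum of a constant and of multiples of indicators of pairs. It is thus maximal at both elements of some pair. Each entry of $BWu$ is then maximal on one of these at most $p$ pairs. For any other pair $e$, the entry $(BWu)_e$ is therefore at least as large at some $k\notin e$ as at $k'\in e$. The target values are $0$ and $c$, so the two errors add up to at least $c$. Hence the error, averaged over $k$, is at least
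\[
\frac cp\Big(\binom p2-p\Big)\ge\frac{1-\eta}6 .
\]
Draw $\theta$ uniformly. A given $j$ is absent from the sample with probability at least $1-n/D$, and then $\theta_j$ is uniform given the data. The mean excess error is thus at least $(1-n/D)(1-\eta)/6-\eta$. Let $\eta\to0$.
\end{proof}

\section{Example: max-stable observations}\label{sec:raw}

We now observe independent copies $X_1,\ldots,X_N$ of the max-stable vector $X$. Each of them is a maximum of infinitely many multiples of draws from $S$. The usual selection of large observations by $\|X\|>t$ depends on the dimension: for independent components with equal scales, $\|X\|$ is of order $\log d$ without any extreme event. We use a power mean with exponent slightly below $1$ instead.

Let $N\ge\max\{p^2,55\}$, and discard the components that vanish identically. Let $w$ be the probability vector with $w_i$ proportional to $(\sum_{j=1}^31/X_{ji})^{-1}$. Put
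\[
t=(N/p^2)^{1/3},\qquad\alpha=1-\frac1{\log N}\ge\frac34,\qquad|x|_w=\Big(\sum_iw_i^{1-\alpha}x_i^\alpha\Big)^{1/\alpha}.
\]
Call a vector $y$ \emph{flat} if $y\le N\|y\|w$, and a matrix flat if all its columns are. The span of a flat matrix consists of flat vectors. With $\varphi(s)=(s\wedge2-1)_+/\log2$, define
\[
F_B(x)=\varphi\Big(\frac{|x|_w}t\Big)\frac{e_B(x)}{|x|_w},\qquad F_B(0)=0 .
\]
Let $\hat B_N$ maximize $\sum_{j=4}^NF_B(X_j)$ over the flat $d\times p$ matrices.

\begin{theorem}\label{thm:raw}
For all $p$, $d$, $S$ and $N\ge\max\{p^2,55\}$,
\[
\E\,\Ex_S(\hat B_N)\le C\Big(\frac{p^2}N\Big)^{1/3}\log^{5/2}N .
\]
Conversely, for all $N$, $p\ge p_0$ and $d\ge2p$, every estimator $\hat B$ based on $X_1,\ldots,X_N$ satisfies
\[
\sup_S\E\,\Ex_S(\hat B)\ge p^{-C/\log\log p}\,\min\Big\{1,\frac p{\sqrt{N\log(2N)}}\Big\}.
\]
\end{theorem}

\begin{proof}
The converse is proved in Appendix~\ref{sec:testing}. For the upper bound we condition on $w$ and drop the index in $|\cdot|_w$. We have $|x\vee z|^\alpha\le|x|^\alpha+|z|^\alpha$. H\"older's inequality gives $|x|\le\|x\|$ and, since $1\le t\le N$,
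\begin{equation}\label{eq:moment}
\E\Big(\frac{|X|}t\Big)^\alpha=t^{-\alpha}\,\Gamma(1-\alpha)\sum_iw_i^{1-\alpha}\lambda_i^\alpha\le\frac{e\log N}t .
\end{equation}

\emph{Truncation.} Let $B$ be flat. Bounding a minimum by a geometric mean, we get $\|x\wedge sNw\|\le e\,s^{1-\alpha}|x|^\alpha$ for $s\ge0$. A nearest point $y$ to $x$ in the span of $B$ has $\psi(x,y)\ge0$, so
\[
\|y\|\le2\|x\wedge y\|\le2e\|y\|^{1-\alpha}|x|^\alpha .
\]
Hence $\|y\|\le10|x|$ and $y\le10N|x|w$. With $x^\flat=x\wedge10N|x|w$, Equation \eqref{eq:gain} yields
\begin{equation}\label{eq:flat}
e_B(x)=e_B(x^\flat)\le\|x^\flat\|\le5|x| .
\end{equation}
Likewise, if $y$ is a nearest point to $x\vee z$, then
\begin{equation}\label{eq:perturb}
0\le e_B(x\vee z)-e_B(x)\le2\|z\wedge y\|\le10\,|x\vee z|^{1-\alpha}|z|^\alpha .
\end{equation}

\emph{Bias.} We claim that
\begin{equation}\label{eq:lipschitz}
\big|F_B(x\vee z)-F_B(x)\big|\le C(|z|/t)^\alpha .
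\end{equation}
Put $R=|x\vee z|$. If $R\le t$, both terms vanish. Otherwise let $\delta=(|z|/R)^\alpha\le(|z|/t)^\alpha$. Then $1\ge|x|/R\ge(1-\delta)^{1/\alpha}\ge1-2\delta$, and hence $0\le\varphi(R/t)-\varphi(|x|/t)\le C\delta$. By \eqref{eq:flat} and \eqref{eq:perturb}, the left-hand side of \eqref{eq:lipschitz} is at most
\[
10\,\varphi(R/t)\,\delta+5\,\Big|\varphi(R/t)\frac{|x|}R-\varphi(|x|/t)\Big|\le C\delta ,
\]
which proves the claim. It follows that
\begin{equation}\label{eq:cross}
\big|F_B(x\vee z)-F_B(x)-F_B(z)\big|\le C(|x|/t)^\alpha(|z|/t)^\alpha .
\end{equation}
Indeed, all three terms vanish if both powers on the right are at most $1/2$. If, say, the first exceeds $1/2$, apply \eqref{eq:lipschitz} to the pairs $(x,z)$ and $(0,z)$.

The vector $X/2^k$ is distributed as the maximum of two independent copies of $X/2^{k+1}$. So \eqref{eq:moment} and \eqref{eq:cross} give
\[
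\big|2^k\E F_B(X/2^k)-2^{k+1}\E F_B(X/2^{k+1})\big|\le C\,2^{-k/2}\,t^{-2}\log^2N .
\]
The function $F_B$ is bounded and continuous, and it vanishes near the origin. By the regular variation of $X$ and because $\int_0^\infty\varphi(s)s^{-2}ds=1$,
\[
\lim_{k\to\infty}2^k\E F_B(X/2^k)=\int_\Xi\int_0^\infty F_B(su)\,\frac{ds}{s^2}\,S(du)=\frac{1-R_S(B)}t .
\]
Summing over $k$, we obtain for all flat $B$
\begin{equation}\label{eq:bias}
\big|t\,\E F_B(X)-(1-R_S(B))\big|\le Ct^{-1}\log^2N .
\end{equation}

\emph{Fluctuation.} By \eqref{eq:flat}, $F_B(X_j)=e_B(V_j)$ with $V_j=\varphi(|X_j|/t)X_j^\flat/|X_j|$. These vectors do not depend on $B$ and have norm at most $8$. By \eqref{eq:moment}, the expected number of non-zero ones is at most $eN\log N/t$. Symmetrization and \eqref{eq:rademacher} therefore give
\begin{equation}\label{eq:fluct}
\E\sup_{B\text{ flat}}\Big|\frac t{N-3}\sum_{j=4}^NF_B(X_j)-t\,\E F_B(X)\Big|\le Cp\sqrt{\frac tN}\,\log^{5/2}N=\frac{C\log^{5/2}N}t .
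\end{equation}

\emph{Restriction to flat matrices.} Let $B$ be a balanced minimizer of $R_S$, and let $J=\{i:\pi_i>t^2w_i\}$. Set the rows in $J$ to zero. Then set to zero all columns whose remaining norm is below $1/(pt)$. Each surviving column $b$ satisfies $b\le t^2w\le pt^3\|b\|w$, so the new matrix is flat. An optimal code for $u\in\Xi$ has norm at most $2p$, so the error at $u$ has grown by at most $\|u\|_J+2/t$. Thus $R_S$ has grown by at most $\|\lambda\|_J+2/t$.

Since $\|w\|_J\le t^{-2}$, we have $\|\lambda\|_J\le\sqrt\chi/t$ with $\chi=\sum_i\lambda_i^2/w_i$. The variables $Y_i=\lambda_i\sum_{j\le3}1/X_{ji}$ are Gamma distributed with shape $3$, and $\chi=\sum_{i,l}\lambda_i\lambda_lY_i/Y_l$. Hence $\E\chi\le(\E Y_1^2\,\E Y_1^{-2})^{1/2}=\sqrt6$. The restriction to flat matrices thus costs at most $4/t$ in expectation. Together with \eqref{eq:bias} and \eqref{eq:fluct}, this proves the upper bound.
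\end{proof}

\section{Discussion}

When sums are replaced by maxima, PCA loses orthogonal projections, eigenvectors and the covariance matrix. It keeps the property that matters most in high dimensions: the amount of data needed depends only on the number of components. That amount is squared, though. The appendix shows why. Finding a nearest point in a max-linear span is a combinatorial problem, and it is rich enough for a single reconstruction error to depend noticeably on any one of about $p^2$ bits stored in the principal vectors.

The results also bear on the choice between the variants of \cite{SR}. The linearly inferable PCA has the advantage that its reconstruction is again max-stable. By Proposition~\ref{prop:inferable}, it cannot be estimated uniformly from far fewer than $d$ draws unless the model is restricted. The unrestricted PCA, with the nearest point as reconstruction, needs no such restriction.

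Some questions remain. We do not know whether the factors $\log^2n$ and $p^{C/\log\log p}$ can be removed. For max-stable observations, both bounds in Theorem~\ref{thm:raw} place the critical sample size at $p^{2+o(1)}$, but beyond it the exponent of $p^2/N$ is only located between $1/3$ and $1/2$. The algorithm is exponential in $p/\eps$ and is not meant for practical use in this form. Finally, our bounds concern the reconstruction error. Recovering the principal vectors themselves would need a uniqueness condition.

\appendix

\section{A combinatorial excursion: the lower bounds}\label{sec:lower}

We store a table of about $p^2$ bits in the principal vectors, one row of the table per vector. The remaining principal vectors form a circuit that can look up any entry. A typical informative draw from the spectral measure names an entry and proposes its value. It is reconstructed slightly better if the proposal agrees with the table. The main task is to show that, if both proposals are equally likely, no matrix at all does better than one that stores a table. The notation introduced below is local to the appendix.

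\subsection{The construction}

Let $p$ be large, and let $r$ be the largest integer with $2r2^r(8r)^r\le p$. Put
\[
q=8r,\qquad L=q^r,\qquad h=5q,\qquad\gamma=4^{-r},\qquad A=p-r2^rL .
\]
Then $L\le A\le p\le Le^{O(r)}$ and $r=O(\log p/\log\log p)$. Factors $e^{O(r)}$ are therefore admissible losses.

Fix a map $\enc:\{0,1\}^r\to\{0,1\}^q$ under which different words have images at Hamming distance at least $q/4$. It can be chosen greedily, since a Hamming ball of radius $q/4$ covers at most a fraction $e^{-q/8}<2^{-r}$ of the cube.

The elements $x\in[q]^r$ are called \emph{positions}. A \emph{gate} $v$ of layer $\ell=\ell(v)\in[r]$ is a set of $q$ positions that differ only in their $\ell$th entry. Each layer partitions the positions into $L/q$ gates, so there are $L/8$ gates in all. A gate comes in four \emph{copies} $c\in[4]$. It receives an \emph{instruction} $(i,\sigma)\in[r]\times\{0,1\}$ and takes a \emph{state} $w\in\{0,1\}^r$. At each position $x\in v$ it then \emph{reads} the bit $\enc(w)_{x_\ell}$ and \emph{writes} the bit $w_i$.

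Our vectors have five kinds of coordinates, where $\beta\in\{0,1\}$:
\begin{center}
\begin{tabular}{lll}
kind & index & number\\\hline
anchors & $a\in[A]$ & $A$\\
tags & $\kappa=(v,c,i,\sigma,w)$ & $r2^rL$\\
switches & $(v,c,i,\sigma)$ & $rL$\\
wires & $(\ell,x,\beta)$ with $1\le\ell<r$ & $2(r-1)L$\\
cells & $(x,\beta,c)$ & $8L$
\end{tabular}
\end{center}
There are exactly $p$ anchors and tags, and at most $2p$ coordinates in all. Our vectors vanish on any further coordinates. These can only increase the error of a matrix, so we ignore them.

For each tag $\kappa=(v,c,i,\sigma,w)$, with $\ell=\ell(v)$, define a \emph{template} $D_\kappa$. Its non-zero entries are
\begin{itemize}
\item $h$ at the switch $(v,c,i,\sigma)$;
\item $1+\gamma$ at the tag $\kappa$ if $\ell=r$ and $w_i\ne\sigma$, and $1$ at that tag otherwise;
\item for each $x\in v$, an entry $1$ at the cell $(x,\enc(w)_{x_1},c)$ if $\ell=1$, or at the wire $(\ell-1,x,\enc(w)_{x_\ell})$ if $\ell>1$;
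\item for each $x\in v$, an entry $1$ at the wire $(\ell,x,w_i)$ if $\ell<r$.
\end{itemize}
Two templates of consecutive layers thus share a wire at $x$ exactly if the later one reads there what the earlier one writes. Each coordinate lies in the support of at most $s=16r2^r$ templates.

Each anchor $a$ uses one copy $c(a,v)$ of each gate $v$, to be chosen in Lemma~\ref{lem:copies}. Let $T_{v,c}$ consist of the switches $(v,c,i,\sigma)$ and, if $\ell(v)=1$, of the cells $(x,\beta,c)$ with $x\in v$. These sets have at most $3q$ elements each, and they partition the set $T$ of all switches and cells. Put $T_a=\bigcup_vT_{v,c(a,v)}$. Let $\sw(a)$ be the set of switches in $T_a$, and $\ce(a)$ the set of its $2L$ cells.

Let $H$ be a large number, to be fixed in Proposition~\ref{prop:sound}. For $a\in[A]$, $j\in[r]^r$ and $\sigma\in\{0,1\}$ put
\[
u_a^*=H\1_a+\1_{\ce(a)},\qquad u^\sigma_{aj}=H\1_a+h\sum_v\1_{(v,\,c(a,v),\,j_{\ell(v)},\,\sigma)} .
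\]
We call $u^\sigma_{aj}$ a \emph{query} with \emph{label} $\sigma$, and the switches in its support \emph{active}. Finally, let
\[
K=\frac L8+rL,\qquad\Gamma=L+2K+\frac{\gamma L}q .
\]

\begin{lemma}\label{lem:complete}
For every table $\theta\in\{0,1\}^{[A]\times[r]^r}$ there is a matrix $B$ with $p$ columns such that, for all indices,
\[
f_B(D_\kappa)=0,\qquad f_B(u_a^*)\le L,\qquad f_B(u^\sigma_{aj})\le K+\frac{\gamma L}q\,|\sigma-\theta_{aj}| .
\]
\end{lemma}

\begin{proof}
Fix $a$. Define arrays $\theta^{(\ell)}:[r]^\ell\times[q]^{r-\ell}\to\{0,1\}$ as follows. Put $\theta^{(r)}(j)=\theta_{aj}$, and obtain $\theta^{(\ell-1)}$ from $\theta^{(\ell)}$ by applying $\enc$ along the $\ell$th argument. Let $b_a$ equal $H$ at the anchor $a$, equal $1$ at the $L$ cells in $\ce(a)$ of the form $(x,\theta^{(0)}(x),c)$, and vanish elsewhere. The columns of $B$ are the $b_a$ and all templates. The first two assertions are clear.

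For the query $u^\sigma_{aj}$, give the gate of layer $\ell$ through $x$ the state
\[
w=\theta^{(\ell)}(j_1,\ldots,j_{\ell-1},\,\cdot\,,x_{\ell+1},\ldots,x_r).
\]
Take the maximum of $b_a$ and of the templates with these states and the active switches. The first layer reads $\theta^{(0)}$, every other layer reads what the previous one writes, and the last layer writes $\theta_{aj}$. The error therefore consists of $L$ cells, $(r-1)L$ wires and $L/8$ tags. If $\sigma\ne\theta_{aj}$, each of the $L/q$ tags of the last layer costs an additional $\gamma$.
\end{proof}

\subsection{Optimality}

We first show that exact templates cannot serve both labels cheaply. Write $\|\cdot\|'$ for the $\ell_1$ norm over all coordinates other than anchors.

\begin{lemma}\label{lem:ideal}
Fix $a$ and $j$, and abbreviate $u^*=u_a^*$ and $u^\sigma=u^\sigma_{aj}$. Let $\bar b$ be supported on $T_a$. For $\sigma\in\{*,0,1\}$ let $\zeta^\sigma=\bigvee_\kappa g^\sigma_\kappa D_\kappa$, where $0\le g^\sigma_\kappa\le1$ and only templates with switch in $T_a$ occur. Then
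\[
\sum_{\sigma\in\{*,0,1\}}\|u^\sigma-\bar b\vee\zeta^\sigma\|'\ge\Gamma .
\]
\end{lemma}

\begin{proof}
Consider the largest coefficient at each gate of the first layer. This shows $\|\zeta^*\|_{\ce(a)}\le(2q/h)\|\zeta^*\|_{\sw(a)}$. Hence
\begin{align*}
\|u^*-\bar b\vee\zeta^*\|'&\ge\tfrac12\|\bar b\|_{\sw(a)}+\tfrac12\|\zeta^*\|_{\sw(a)}+2L-\|\bar b\|_{\ce(a)}-\|\zeta^*\|_{\ce(a)}\\
&\ge\tfrac12\|\bar b\|_{\sw(a)}+2L-\|\bar b\|_{\ce(a)} .
\end{align*}
For $\sigma\in\{0,1\}$ let $g_v^\sigma$ be the largest coefficient of a template that contains the active switch $o$ of the gate $v$. The error at $o$ is at least $\frac12(h(1-g_v^\sigma)-\bar b_o)$. The two queries have disjoint sets of active switches. On the cells we use $\bar b\vee\zeta^0+\bar b\vee\zeta^1-\bar b\ge\zeta^0\vee\zeta^1$. So $\bar b$ drops out, and the sum of the three errors is at least
\begin{equation}\label{eq:ideal}
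2L+\|\zeta^0\vee\zeta^1\|_{\ce(a)}+\sum_{\sigma=0}^1\Big(\|\zeta^\sigma\|_{\text{wires and tags}}+\frac h2\sum_v(1-g_v^\sigma)\Big).
\end{equation}
For each $\sigma$ and $v$, keep only one template at the active switch that attains $g_v^\sigma$, and raise its coefficient to $1$. This does not increase \eqref{eq:ideal}, since a template has mass at most $2q+2\le h/2$ outside its switch. We are left with two runs of the circuit, each with one state per gate.

Let $M_0$ be the number of positions at which the first layer reads different bits in the two runs. For $1\le\ell<r$, let $M_\ell$ count, over both runs, the positions at which layer $\ell+1$ does not read what layer $\ell$ writes. Put $M=\sum_{\ell<r}M_\ell$. Let $\Delta_\ell$ be the number of positions at which layer $\ell$ writes different bits in the two runs, and put $\Delta_0=0$.

A gate that writes different bits has different states in the two runs, so it reads different bits at no fewer than a quarter of its positions. Hence $\Delta_\ell\le4(\Delta_{\ell-1}+M_{\ell-1})$, which gives $\Delta_r\le4^rM$. In the last layer, $(L-\Delta_r)/q$ gates write the same bit in both runs, and each of them pays $\gamma$ in one run. Thus \eqref{eq:ideal} is at least
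\[
3L+2\Big(\frac L8+(r-1)L\Big)+M+\gamma\,\frac{L-4^rM}q\ge\Gamma .\qedhere
\]
\end{proof}

A general matrix may give up some templates and use their columns for other purposes. The copies ensure that $k$ such columns gain little. Put
\[
\Psi_a(y)=\|y\wedge h\|_{T_a}-\|y\|_{T\setminus T_a} .
\]

\begin{lemma}\label{lem:copies}
The copies $c(a,v)$ and a number $V\le Le^{O(r)}$ can be chosen, independently of $H$, such that the following holds.
\begin{enumerate}
\item Every copy of every gate is used by at least $A/8$ anchors.
\item If $y_1,\ldots,y_A$ lie in the span of the same $k\ge0$ vectors and are at most $h+\Gamma$ on $T$, then $\sum_a\Psi_a(y_a)\le kV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $c(a,v)$ independently and uniformly. By Hoeffding's inequality, the first assertion fails with probability at most $Le^{-A/32}<1/2$.

For the second, let $k\ge1$ and restrict all vectors to $T$. Scale the non-zero generators to have largest entry $1$. Their coefficients are then at most $U=h+\Gamma$. Round entries and coefficients down to multiples of $1/((U+1)A|T|)$. This changes $\sum_a\Psi_a(y_a)$ by at most $1$. There are $k(A+|T|)$ rounded numbers, so there are at most $e^{kV_0}$ rounded families, where $V_0\le Le^{O(r)}$.

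Fix a rounded family, and put $t_{avc}=\|y_a\wedge h\|_{T_{v,c}}/(3qh)\in[0,1]$. Then
\[
\frac1{6qh}\sum_a\Psi_a(y_a)\le Y:=\sum_{a,v}\Big(t_{a,v,c(a,v)}-\frac12\sum_ct_{avc}\Big).
\]
Since $e^t\le1+2t$ on $[0,1]$,
\[
\E e^Y\le\prod_{a,v}\Big(1+\frac12\sum_ct_{avc}\Big)\exp\Big(-\frac12\sum_ct_{avc}\Big)\le1 .
\]
So the probability that $Y>k(V_0+2)$ for some $k$ and some rounded family is at most $\sum_{k\ge1}e^{-2k}<1/2$. Take $V=6qh(V_0+2)+1$.
\end{proof}

Fix such copies, and consider the total error
\[
\Phi(B)=H\sum_\kappa f_B(D_\kappa)+\sum_a\frac1{r^r}\sum_j\big(f_B(u_a^*)+f_B(u^0_{aj})+f_B(u^1_{aj})\big).
\]
The matrices of Lemma~\ref{lem:complete} satisfy $\Phi(B)\le A\Gamma$. The next result shows that all of them are global minimizers.

\begin{proposition}\label{prop:sound}
Let $\eta=1/(10h)$ and $H=3A+(1+s)(\Gamma+3V)/\eta$, so that $H\le Le^{O(r)}$. Then $\Phi(B)\ge A\Gamma$ for every matrix $B$ with $p$ columns.
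\end{proposition}

\begin{proof}
Note that $\eta H\ge\Gamma\ge\max\{2L,h\}$. In this proof, $y(o)$ denotes the entry of $y$ at the coordinate $o$.

\emph{Step 1: identifying the columns.} Fix nearest points $y_\kappa$ to $D_\kappa$ and $y_a$ to $u_a^*$ in the span of $B$, together with codes. Call a tag $\kappa$ \emph{regular} if $f_B(D_\kappa)\le\eta$, and an anchor $a$ regular if $f_B(u_a^*)\le\eta H$. Let $k$ be the number of irregular tags and anchors.

For a regular tag or anchor $o$, choose a column that attains the maximum defining $y_o(o)$. Let $b_o$ be this column times its coefficient, so that $b_o\le y_o$ and $b_o(o)=y_o(o)$. Among all tags and anchors, $b_o$ is strictly largest at $o$. Different regular indices therefore have different columns, and exactly $k$ \emph{spare} columns remain. For each spare column fix a \emph{peak}, that is, a coordinate at which it is largest.

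Call a regular tag $\kappa$ \emph{good} if no peak lies in the support of $D_\kappa$. Call a regular anchor good if it is not a peak. At most $(1+s)k$ tags and anchors fail to be good. Hence at most $(1+s)k$ columns do not belong to a good index. We call these columns \emph{loose}.

We claim that
\begin{equation}\label{eq:close}
\|b_\kappa-D_\kappa\|\le f_B(D_\kappa)\qquad\text{for every good tag }\kappa .
\end{equation}
Outside the support of $D_\kappa$ we have $y_\kappa\le\eta$. Every spare column has its peak there, and every $b_a$ is largest at the anchor $a$. So these columns contribute at most $\eta$ to any entry of $y_\kappa$. For a regular tag $\kappa'\ne\kappa$, the vector $b_{\kappa'}$ enters $y_\kappa$ with a coefficient of at most $\eta/(1-\eta)$, and its entries are at most $h+\eta$. It thus contributes less than $1/2$. Since $y_\kappa\ge1-\eta$ on the support of $D_\kappa$, we have $b_\kappa=y_\kappa$ there. Elsewhere $b_\kappa\le y_\kappa$, which proves \eqref{eq:close}. Put $\tau=\sum_{\kappa\text{ good}}f_B(D_\kappa)$.

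\emph{Step 2: removing the anchors.} Fix a good anchor $a$ and $j\in[r]^r$, and write $u^*,u^0,u^1$ as in Lemma~\ref{lem:ideal}. Let $E_{aj}$ be the sum of the three errors $f_B(u^\sigma)$, and suppose that $E_{aj}\le\Gamma$. Take nearest points $y^\sigma$, with $y^*=y_a$, and decompose them as
\[
y^\sigma=\bigvee_{a'\text{ good}}g^\sigma_{a'}b_{a'}\ \vee\bigvee_{\kappa\text{ good}}g^\sigma_\kappa b_\kappa\ \vee\ \xi^\sigma ,
\]
where $\xi^\sigma$ lies in the span of the loose columns and $g_a^*=1$.

We have $y^\sigma(a)\ge(1-\eta)H$, while all other entries of $y^\sigma$ are at most $h+\Gamma\le2\eta H$. A column attaining $y^\sigma(a)$ is therefore strictly largest at $a$. It is not spare, since $a$ is good, and it does not belong to another regular index. Hence $y^\sigma(a)=g_a^\sigma b_a(a)$. With $\delta^\sigma=|y^\sigma(a)-H|$, this gives $|g_a^\sigma-1|\,b_a(a)\le\delta^\sigma+\delta^*$.

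Every good anchor $a'$ satisfies $\|b_{a'}\|'\le2L+\eta H\le b_{a'}(a')/2$. Replace $g_a^\sigma$ by $1$, and $g^\sigma_{a'}$ by $0$ for $a'\ne a$. In the seminorm $\|\cdot\|'$, the three vectors move by at most
\[
\frac{\delta^0+\delta^*}2+\frac{\delta^1+\delta^*}2+\frac12\sum_\sigma\sum_{a'\ne a}y^\sigma(a')
\]
in total. This does not exceed the part of $E_{aj}$ incurred at the anchors. Next replace each $b_\kappa$ by $D_\kappa$. By \eqref{eq:close}, this moves the vector with index $\sigma$ by at most $\tau+\sum_\kappa(g_\kappa^\sigma-1)_+$. The resulting vectors $\tilde y^\sigma=b_a\vee\bigvee_\kappa g^\sigma_\kappa D_\kappa\vee\xi^\sigma$ thus satisfy
\begin{equation}\label{eq:step2}
\sum_\sigma\|u^\sigma-\tilde y^\sigma\|'\le E_{aj}+3\tau+\sum_\sigma\sum_\kappa(g^\sigma_\kappa-1)_+ .
\end{equation}

\emph{Step 3: removing the loose columns.} To \emph{cap} a vector means to truncate it at $h$ on the switches and at $1$ on the cells. Let $\bar b$ be the capped restriction of $b_a$ to $T_a$. Put
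\[
z^\sigma=\bar b\vee\bigvee_\kappa(g^\sigma_\kappa\wedge1)D_\kappa ,
\]
where $\kappa$ runs through the good tags with switch in $T_a$. We compare the errors of $z^\sigma$ and $\tilde y^\sigma$.

Outside $T_a$ and the anchors, $u^\sigma=0$ and $z^\sigma\le\tilde y^\sigma$. Passing to $z^\sigma$ saves at least $\sum_\kappa(g_\kappa^\sigma-1)_+$ on the tags. It saves at least $\|\xi^\sigma\|_{T\setminus T_a}$ on $T\setminus T_a$, where $z^\sigma$ vanishes. On $T_a$, capping $\tilde y^\sigma$ does not increase its error, and the capped vector lies between $z^\sigma$ and $z^\sigma+\xi^\sigma\wedge h$. Altogether,
\[
\|u^\sigma-z^\sigma\|'\le\|u^\sigma-\tilde y^\sigma\|'-\sum_\kappa(g^\sigma_\kappa-1)_++\Psi_a(\xi^\sigma).
\]
Lemma~\ref{lem:ideal} and \eqref{eq:step2} now give $E_{aj}\ge\Gamma-3\tau-\sum_\sigma\Psi_a(\xi^\sigma)$.

\emph{Step 4: summation.} For a good anchor $a$, let $\xi_a$ maximize $\Psi_a$ among the zero vector and all vectors $\xi^\sigma$ obtained above. For the other anchors put $\xi_a=0$. Then
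\[
E_{aj}\ge\Gamma-3\tau-3\Psi_a(\xi_a)\qquad\text{for all good }a\text{ and all }j,
\]
since this is trivial if $E_{aj}>\Gamma$. The $\xi_a$ lie in the span of the loose columns and are at most $h+\Gamma$ on $T$. So $\sum_a\Psi_a(\xi_a)\le(1+s)kV$ by Lemma~\ref{lem:copies}. The good tags contribute $H\tau$ to $\Phi(B)$, and each irregular tag or anchor contributes at least $\eta H$. Hence
\[
\Phi(B)\ge H\tau+\eta Hk+\big(A-(1+s)k\big)\Gamma-3A\tau-3(1+s)kV\ge A\Gamma
\]
by the choice of $H$.
\end{proof}

\subsection{From optimal tables to lower bounds}\label{sec:testing}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:main}]
Let $0<\eps\le1/2$ and let $\theta$ be a table. Give each template the weight $H$ and each $u_a^*$ the weight $1$. Give $u^\sigma_{aj}$ the weight $(1+\eps)r^{-r}$ if $\sigma=\theta_{aj}$, and $(1-\eps)r^{-r}$ otherwise. For each of these vectors $u$, let $S_\theta$ put the mass $(\text{weight of }u)\cdot\|u\|/Z$ at $u/\|u\|$. All queries have the same norm, so the normalizing constant $Z\le L^2e^{O(r)}$ depends neither on $\theta$ nor on $\eps$.

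Let $S^\circ$ be the measure obtained for $\eps=0$. By homogeneity, $R_{S^\circ}=\Phi/Z$. Proposition~\ref{prop:sound} and Lemma~\ref{lem:complete} give
\begin{equation}\label{eq:gap}
\min_BR_{S^\circ}(B)\ge\frac{A\Gamma}Z,\qquad\min_BR_{S_\theta}(B)\le\frac{A\Gamma}Z-\eps\varrho,\qquad\varrho:=\frac{A\gamma L}{qZ}\ge e^{-O(r)} .
\end{equation}

A table has $J=Ar^r\ge p^2e^{-O(r)}$ entries. Draw $\theta$ uniformly, and let $\bar\theta_{aj}$ be the posterior mean of $2\theta_{aj}-1$. The two queries for the entry $(a,j)$ have a joint mass of at most $1/J$, which does not depend on $\theta$. So the posterior mean of $S_\theta$ arises from $S^\circ$ by moving a mass of at most $\eps\sum_{a,j}|\bar\theta_{aj}|/(2J)$. Since $R_S(B)$ is linear in $S$ and $0\le f_B\le1$ on $\Xi$, it follows from \eqref{eq:gap} that every estimator satisfies
\[
\E\,\Ex_{S_\theta}(\hat B)\ge\eps\varrho-\frac\eps{2J}\sum_{a,j}\E|\bar\theta_{aj}| .
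\]
Let $n_{aj}$ be the number of observed queries for $(a,j)$. Given this number, $\E|\bar\theta_{aj}|$ is the total variation distance between two sequences of $n_{aj}$ coin tosses with success probabilities $(1\pm\eps)/2$. By Pinsker's inequality it is at most $2\eps\sqrt{n_{aj}}$. As $\E n_{aj}\le n/J$, we obtain
\begin{equation}\label{eq:bayes}
\E\,\Ex_{S_\theta}(\hat B)\ge\eps\varrho-\eps^2\sqrt{n/J} .
\end{equation}
For $\eps=\frac12\min\{1,\varrho\sqrt{J/n}\}$, the right-hand side is at least $\eps\varrho/2\ge e^{-O(r)}\min\{1,p/\sqrt n\}$. Some table attains at least the average, and $r=O(\log p/\log\log p)$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:raw}]
A max-stable vector with spectral measure $S_\theta$ can be written as $\bigvee_iU_i/P_i$, where $P_1<P_2<\cdots$ are the points of a standard Poisson process and the $U_i$ are independent draws from $S_\theta$ \citep{dehaan}. Apart from the labels of the queries, the joint distribution of all these objects is free of $\theta$.

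The labels affect only the switches, and all normalized queries take the same value on their active switches. If the first $n_0$ queries in the sequence activate every switch, the labels of all later queries therefore do not affect the maximum. By Lemma~\ref{lem:copies}, a random query activates a given switch with probability at least $\frac18\cdot\frac1r\cdot\frac14$. Take $n_0=\lceil96\,r\log(pN)\rceil$. Then the first $n_0$ queries activate all $rL\le p$ switches in each of the $N$ observations, except with probability $(pN)^{-2}$.

Up to this error in total variation, the data can thus be simulated from $n=Nn_0$ independent labelled queries, without knowledge of $\theta$. For such a sample $\E n_{aj}=n/J$, so \eqref{eq:bayes} applies. The mean excess error of any estimator is hence at least
\[
e^{-O(r)}\min\Big\{1,\frac p{\sqrt{Nn_0}}\Big\}-(pN)^{-2}.
\]
Since $n_0\le e^{O(r)}\log(2N)$, the assertion follows for large $p$.
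\end{proof}

\end{document}
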